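# Sharp Linear Rates for Decentralized Linearized ADMM with Nonconvex Local Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Ling, Shi, Wu, and Ribeiro proved that the decentralized linearized alternating direction method of multipliers (DLM) converges linearly when every local cost is smooth and strongly convex. This paper determines the order of its linear rate without convexity. The local costs have curvature between $-\ell_f$ and $M_f$, and only their average satisfies the Polyak–Łojasiewicz (PL) inequality, with constant $\mu_f$. Throughout an explicit parameter region, the contraction parameter is at least a constant times the smaller of the scaled PL constant and the scaled spectral gap. The constant depends only on the margin to the boundary of the region. On any connected network with Laplacian condition number $\chi$, tuned DLM reaches relative accuracy $\varepsilon$ in $O(\mathcal K\log(\mathcal K/\varepsilon))$ iterations, where $\mathcal K=M_f/\mu_f+\chi+\chi\ell_f/\mu_f$. Local nonconvexity up to $\ell_f=M_f/\chi$ therefore changes this bound by only a constant factor. On vertex-transitive networks whose algebraic connectivity is a repeated eigenvalue, and for $\ell_f\le M_f$, the region cannot be enlarged. If also $M_f\ge4\mu_f$, no constant parameters improve the order of $\mathcal K$.**

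***Index Terms*— decentralized optimization, linearized ADMM, nonconvex local costs, linear convergence**

## I. Introduction

Suppose that $n\ge2$ agents, linked by a connected undirected network, cooperate to solve

$$\min_{\tilde x\in\mathbb R^p}\ F(\tilde x):=\sum_{i=1}^nf_i(\tilde x),\tag{1}$$

where agent $i$ has access to $f_i$ alone. The DLM algorithm of Ling, Shi, Wu, and Ribeiro [1] does so with one gradient and one exchange with neighbors per iteration. Their main result, [1, Theorem 2], gives a linear rate when each $f_i$ is smooth and strongly convex.

Later analyses of DLM and of the closely related EXTRA [2], [3] fall into two groups. The first keeps the local costs convex. The largest admissible stepsize of EXTRA was found in [4], and [5] proves linear convergence up to that stepsize when only $F$ is restricted strongly convex. For strongly convex local costs with condition number $\kappa$, Li and Lin [6] bound the number of iterations per digit of accuracy by $O(\kappa+\chi)$, where $\chi$ is the condition number of the network. Exact worst-case rates of gradient tracking for such costs are studied in [7].

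The second group allows nonconvex local costs. It includes Prox-PDA [8] and the linear convergence results of Yi et al. [9], Alghunaim and Yuan [10], and Ou and Lu [11] under the Polyak–Łojasiewicz (PL) inequality. These are the closest results to ours. They measure nonconvexity through the Lipschitz constant of the gradients, so they do not distinguish slightly nonconvex costs from arbitrary smooth ones. We show that a bound of this kind for DLM cannot be better than the product $\kappa\chi$.

This paper finds the law that connects the sum $\kappa+\chi$ to the product $\kappa\chi$. Let the local curvatures lie in $[-\ell_f,M_f]$, and let $F/n$ satisfy the PL inequality with constant $\mu_f$. We prove that tuned DLM needs, asymptotically, $O(\mathcal K)$ iterations per digit, where

$$\mathcal K:=\frac{M_f}{\mu_f}+\chi+\chi\frac{\ell_f}{\mu_f}.\tag{2}$$

The additive bound of [6] thus survives the loss of all convexity as long as $\ell_f\le M_f/\chi$. In that range it is smaller than the product by a factor of order $\min\{M_f/\mu_f,\chi\}$. The rate theorem behind (2) holds throughout an explicit parameter region. On vertex-transitive graphs whose algebraic connectivity is a repeated eigenvalue, and for $\ell_f\le M_f$, this region is exact. The order of $\mathcal K$ is then also optimal if $M_f\ge4\mu_f$. These lower bounds concern DLM only. Methods that communicate several times per gradient [12], [13] can need fewer rounds in some regimes.

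We first scale the iteration and describe the parameter region (Section II). We then construct weights for a family of convexity inequalities (Section III-A), and use them to prove convergence to stationarity (Theorem 1 in Section III-B) and the linear rate (Theorem 2 in Section III-C). Quadratic examples supply the lower bounds (Theorem 3 in Section IV).

The weights form a noncausal Zames–Falb multiplier [14], a tool used for optimization algorithms in [15], [16]. Our change of variables is the one behind smooth convex interpolation [17], and our treatment of finite horizons is related to the terminal costs of [18]. We borrow the Moreau envelope argument of [19]. Exponential averages of the iterates appear, as part of the algorithm, in [20]. The particular multiplier and the estimates that are uniform in the network are developed here.

**Notation** For $A\succeq0$ we write $\|v\|_A^2=v^TAv$, and $A^\dagger$ is the pseudoinverse. The matrix $L_o$ is the graph Laplacian tensored with $I_p$. Its smallest nonzero and largest eigenvalues are $\gamma_o$ and $\Gamma_o$, and $\chi=\Gamma_o/\gamma_o$. Agent $i$ has degree $d_i$.

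## II. Algorithm and Parameter Region

We place the following assumptions on the costs.

**Assumption 1** Each $f_i$ is differentiable, and $f_i+\frac{\ell_i}2\|\cdot\|^2$ and $\frac{M_i}2\|\cdot\|^2-f_i$ are convex for some $\ell_i\ge0$ and $M_i>0$. The infimum $F^*$ of $F$ is finite. We set $\ell_f=\max_i\ell_i$ and $M_f=\max_iM_i$.

**Assumption 2** There is $\mu_f>0$ such that $\|\nabla F(\tilde x)\|^2\ge2n\mu_f[F(\tilde x)-F^*]$ for all $\tilde x$.

Assumption 2 holds if $F/n$ is $\mu_f$-strongly convex. It requires neither convexity of $F$ nor a unique minimizer.

### A. DLM in Scaled Variables

DLM has parameters $c>0$ and $\rho$ such that $\tilde d_i:=2cd_i+\rho>0$ for all $i$. Starting from any $x_i(0)$ and any $\phi_i(0)$ that sum to zero, it runs [1, (13)–(14)]

$$\begin{aligned}x_i(k+1)&=x_i(k)-\tilde d_i^{-1}\Big[\nabla f_i(x_i(k))+c\sum_{j\in\mathcal N_i}[x_i(k)-x_j(k)]+\phi_i(k)\Big],\\ \phi_i(k+1)&=\phi_i(k)+c\sum_{j\in\mathcal N_i}[x_i(k+1)-x_j(k+1)],\end{aligned}$$

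where $\mathcal N_i$ is the set of neighbors of $i$. Let $\tilde D=\operatorname{diag}(\tilde d_iI_p)$, stack the local variables, and put

$$x_k=\tilde D^{1/2}x(k),\qquad\phi_k=\tilde D^{-1/2}\phi(k),\qquad K=c\tilde D^{-1/2}L_o\tilde D^{-1/2}.$$

Subscripts on these scaled variables denote time. Let $f$ be the sum of the local costs as a function of the scaled stacked variable. With $g_k=\nabla f(x_k)$, DLM becomes

$$x_{k+1}=x_k-g_k-Kx_k-\phi_k,\qquad\phi_{k+1}=\phi_k+Kx_{k+1}.\tag{3}$$

The consensus subspace is $\mathcal C=\ker K$. We write $v=v^\parallel+v^\perp$ for the orthogonal decomposition along $\mathcal C$ and $\mathcal C^\perp$. Always $\phi_k\in\mathcal C^\perp$.

Let $\nu$ and $\Lambda$ be the smallest nonzero and the largest eigenvalue of $K$, and define

$$\ell=\max_i\frac{\ell_i}{\tilde d_i},\qquad\mathbf M=\operatorname{diag}\Big(\frac{M_i}{\tilde d_i}I_p\Big),\qquad M=\|\mathbf M\|,\qquad\mu=\frac{n\mu_f}{\sum_i\tilde d_i}.$$

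The curvature of $f$ lies between $-\ell I$ and $\mathbf M$. Assumption 2 reads $\|\nabla f(v)^\parallel\|^2\ge2\mu[f(v)-F^*]$ for $v\in\mathcal C$.

### B. The Parameter Region

**Assumption 3** For some margin $\eta\in(0,1)$, at least one of the following holds:

$$\ell\max\{1,M\}\le(1-\eta)\nu\quad\text{and}\quad M+\tfrac32\Lambda\le2-\eta,\tag{C1}$$

$$2\ell\le(1-\eta)\nu\quad\text{and}\quad\mathbf M+\tfrac32K\preceq(2-\eta)I.\tag{C2}$$

On a regular graph, where $\tilde d_i=\tilde d$, condition (C1) holds for some $\eta$ exactly when

$$c\gamma_o>\ell_f\max\{1,M_f/\tilde d\}\quad\text{and}\quad M_f+\tfrac32c\Gamma_o<2\tilde d.\tag{4}$$

Condition (C2) is useful for irregular graphs. The hypotheses of [1, Theorem 2] give $\ell=0$ and $\mathbf M+2K\prec2I$, so they imply (C2).

For later use, suppose that $g_k=bx_k$ along an eigenvector of $K$ with eigenvalue $\lambda>0$. Then (3) has characteristic polynomial

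$$(z-1)^2+\lambda(2z-1)+b(z-1).\tag{5}$$

Its values at $1$, $-1$ and $0$ are $\lambda$, $4-3\lambda-2b$ and $1-\lambda-b$. By the Jury test, both roots lie in the open unit disk if and only if $\lambda+b>0$ and $b+\frac32\lambda<2$.

## III. Convergence Analysis

In this section and in Appendices I–V, Assumptions 1 and 3 are in force. The letter $C$ denotes constants that depend only on $\eta$. Note that $\ell\le\nu\le\Lambda<4/3$ and $M<2$.

The energy function of [1] measures the distance to a fixed saddle point. We let the reference point move, and charge for its suboptimality:

$$V_k:=\inf_{w\in\mathcal C}\Big\{f(w)-F^*+\nu\|x_k-w\|^2+\nu\|\phi_k+\nabla f(w)\|_{K^\dagger}^2\Big\}.\tag{6}$$

### A. Preliminaries

We spend part of the margin to enlarge the curvature bounds. Under (C1), set $M_+=(M+\eta/4)I$ and $\ell_+=\nu/\max\{1,M+\eta/4\}$. Otherwise, set $M_+=(2-\eta/2)I-\frac32K$ and $\ell_+=\nu/2$. In both cases $M_+$ is a function of $K$, and

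$$M_+\succeq\mathbf M+\tfrac\eta4I,\qquad M_++\tfrac32K\prec2I,\qquad\ell+\tfrac{\eta\nu}4\le\ell_+\le\nu.\tag{7}$$

Put $G=M_++\ell_+I$ and $h=f+\frac{\ell_+}2\|\cdot\|^2$. To any pair $(x,g)$ associate

$$u=g+\ell_+x,\qquad y=x-G^{-1}u=G^{-1}(M_+x-g).\tag{8}$$

Define

$$\psi(y)=\max_x\Big\{h(x)-\tfrac12\|x-y\|_G^2\Big\},\qquad f_y(x)=\psi(y)+\tfrac12\|x-y\|_G^2-\tfrac{\ell_+}2\|x\|^2.$$

The quadratic $f_y$ has gradient $M_+x-Gy$, and $\min(f_y-f)=0$. Its minimizer over $\mathcal C$ is $w(y)=M_+^{-1}Gy^\parallel$. We put $\Psi(y)=f_y(w(y))$, so that $\Psi(y)\ge f(w(y))\ge F^*$.

**Lemma 1** *(i) The function $\psi$ is $(\eta\nu/4)$-strongly convex and has a $C$-Lipschitz gradient. If $g=\nabla f(x)$ in (8), then $u=\nabla\psi(y)$ and $h(x)=\psi(y)+\frac12\|u\|_{G^{-1}}^2$.*

*(ii) The function $\Psi-\psi$ is a quadratic form with gradient $G(y-w(y))$, and*

$$\|\nabla\Psi(y)\|^2+\|\nabla f(w(y))+Gy^\perp\|^2\le C[\Psi(y)-F^*].$$

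*(iii) If $w\in\mathcal C$ and $y=G^{-1}(M_+w-\nabla f(w)^\perp)$, then $w(y)=w$ and $\Psi(y)-F^*\le C[f(w)-F^*]$.*

*Proof:* See Appendix I. ∎

We will add up convexity inequalities for $\psi$ between times $k$ and $k+j$, with the probability weights

$$\pi_{-j}=\theta a(1-a)^{j-1},\qquad\pi_j=(1-\theta)(1-\beta)\beta^{j-1}\qquad(j\ge1),$$

and $\pi_0=0$. Define

$$\Pi(z)=\sum_j\pi_j(1-z^j),\qquad\tau=-\sum_jj\pi_j,\qquad Z_\lambda(z)=z-1+\lambda+\frac{\lambda z}{z-1}.$$

The function $-Z_\lambda$ is the transfer function from $x$ to $g$ in (3).

**Lemma 2** *There are $a\in[\nu/5,2\nu]$ with $a<2/3$, $\beta\in(1/3,1/2)$, and $\theta\in[1/2,1]$ such that $0<\tau\le1/a$ and*

$$\operatorname{Re}\Big\{\Pi(z)\,\overline{(Z_\lambda(z)-\ell_+)}\,(Z_\lambda(z)+M_\lambda)\Big\}\ge0\qquad(|z|=1,\ z\ne1).\tag{9}$$

*Here $\lambda$ is any eigenvalue of $K$, and $M_\lambda$ is the corresponding eigenvalue of $M_+$.*

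*Proof:* See Appendix II. ∎

We fix these weights. The next lemma concerns the linear relations (3) alone, and $g_k$ need not be a gradient.

**Lemma 3** *Let $(x_k,\phi_k,g_k)_{k\in\mathbb Z}$ satisfy (3) with $\phi_k\in\mathcal C^\perp$, and converge geometrically as $k\to\pm\infty$. Define $u_k,y_k$ by (8), and set*

$$I_k=\sum_j\pi_j\big[\psi(y_{k+j})-\psi(y_k)-\langle u_k,y_{k+j}-y_k\rangle\big].$$

*Then $\sum_{k\in\mathbb Z}I_k\le\tau[\Psi(y_{-\infty})-\Psi(y_{+\infty})]$.*

*Proof:* See Appendix III. ∎

### B. Convergence

To apply Lemma 3, we give the DLM trajectory an artificial past and an artificial future. For a sequence $v$ that is bounded in the past, write

$$\bar v_k=\sum_{j\ge1}a(1-a)^{j-1}v_{k-j},\qquad\check v_k=v_k-\bar v_k,$$

so that $\bar v_{k+1}-\bar v_k=a\check v_k$. Let $\mathcal B(y',y)=\psi(y')-\psi(y)-\langle\nabla\psi(y),y'-y\rangle$.

**Lemma 4** *Fix $w\in\mathcal C$, and let $E$ be the expression in braces in (6) at $k=0$. The DLM trajectory extends to a solution of (3) on $\mathbb Z$, bounded in the past and with $\phi_k\in\mathcal C^\perp$, such that $\sum_{k\ge0}R_k\le CE/\nu$, where*

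$$R_k:=\mathcal B(\bar y_k,y_k)+\nu\|\check x_k\|^2+\|\check g_k\|^2+\nu\|\check\phi_k\|_{K^\dagger}^2+\nu\|\check\phi_{k-1}\|_{K^\dagger}^2.$$

*Proof:* See Appendix IV. ∎

Averaging over about $1/\nu$ iterations is what makes this estimate uniform in the network. It leads to the following convergence result.

**Theorem 1** *Under Assumptions 1 and 3, there are points $v_k\in\mathcal C$ such that*

$$\sum_{k\ge0}\Big[\|\nabla f(v_k)^\parallel\|^2+\nu^2\|x_k-v_k\|^2\Big]\le CV_0.$$

*In particular, $x_i(k)-x_j(k)\to0$ and $\nabla F(x_i(k))\to0$ for all agents $i,j$.*

*Proof:* See Appendix V. ∎

### C. Linear Rate of Convergence

Adding the PL inequality gives the main result.

**Theorem 2** *Let Assumptions 1–3 hold. There is a constant $C_\eta\ge2$, depending only on $\eta$, such that*

$$V_k\le\delta^{-1}(1-\delta)^kV_0\quad\text{for all }k\ge0,\qquad\text{where}\quad\delta=\frac{\min\{\mu,\nu\}}{C_\eta}.\tag{10}$$

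*Moreover, all agents converge to a common minimizer of $F$, and the scaled limit $x^*$ satisfies $\|x_k-x^*\|^2\le C\delta^{-4}(1-\delta)^kV_0$.*

*Proof:* See Appendix V. ∎

At a fixed margin, the nonconvexity $\ell$ does not appear in (10). It affects the rate only by restricting the admissible parameters.

**Corollary 1** *Let Assumptions 1 and 2 hold, and choose*

$$c=\max\{M_f/\Gamma_o,\ 4\ell_f/\gamma_o\},\qquad\rho=2c\Gamma_o.$$

*Then, for $0<\varepsilon\le1/2$, we have $V_k\le\varepsilon V_0$ after $O(\mathcal K\log(\mathcal K/\varepsilon))$ iterations, with an absolute implied constant.*

*Proof:* Since $d_i\le\Gamma_o$, we have $2c\Gamma_o\le\tilde d_i\le4c\Gamma_o$. Hence $M\le1/2$, $\Lambda\le1/2$, $\nu\ge1/(4\chi)$, and $\ell\le1/(8\chi)$. So (C1) holds with $\eta=1/2$. Finally, $1/\mu\le4c\Gamma_o/\mu_f\le16\mathcal K$. ∎

This tuning does not require knowledge of $\mu_f$.

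**Remark 1** The energy in [1, Theorem 2] contracts at every step, whereas we do not claim that $V_k$ is monotone. The quantity that contracts at every step in our proof is $\sum_{j\ge k}V_j$.

**Remark 2** The proofs use only (3), the curvature bounds, and $K\succeq0$. They therefore cover EXTRA with a symmetric mixing matrix $W$ and $\tilde W=(I+W)/2$: take $K=(I-W)/2$ and scale the costs by the stepsize $\alpha$. The second inequality in (C1) then corresponds to the bound $\alpha M_f<(5+3\lambda_{\min}(W))/4$ of [4], [5].

## IV. Worst-Case Examples

Define the convergence factor of a run as $\limsup_k\|x_k-x^*\|^{1/k}$ if it converges to an optimal point $x^*$, and as $1$ otherwise. In (b) and (c) below, the dimension $p$ may depend on the graph.

**Theorem 3** *(a) For every graph, all parameters $c,\rho$, and every $\mu>0$, there are convex quadratic costs with scaled PL constant $\mu$ and $M=\mu$ for which some run has convergence factor at least $1-\min\{\mu,\nu\}$.*

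*Now suppose that the graph is vertex-transitive, that $\gamma_o$ is a repeated eigenvalue of its $n\times n$ Laplacian, and that $0\le\ell_f\le M_f$.*

*(b) If (4) fails, there are quadratic costs with curvature in $[-\ell_f,M_f]$, satisfying Assumption 1 and Assumption 2 for some $\mu_f>0$, for which some run does not reach consensus.*

*(c) Let $0<\mu_f\le M_f/4$. For all $c,\rho$, there are quadratic costs satisfying Assumptions 1 and 2 with constants $\ell_f,M_f,\mu_f$ for which some run has convergence factor at least $1-6/\mathcal K$.*

*Proof:* See Appendix VI. ∎

Parts (b) and (c) cover cycles and complete graphs with $n\ge3$, as well as square tori and hypercubes of dimension at least two. On these graphs, (4) is necessary and sufficient for DLM to converge linearly on every problem in the class. Taking $\ell_f=M_f$ in (c) gives the product lower bound stated in Section I.

## V. Conclusion

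For smooth, possibly nonconvex local costs whose sum satisfies the PL inequality, DLM has a contraction parameter of order at least $\min\{\mu,\nu\}$ at any fixed margin inside an explicit parameter region. This gives the complexity (2). Both the region and the complexity are sharp under the conditions of Theorem 3. We have not optimized the dependence on the margin, and we have not determined the exact region for general graphs.

## Appendix I: Proof of Lemma 1

By (7), $h$ is $(\eta\nu/4)$-strongly convex and $q=\frac12\|\cdot\|_G^2-h$ is $(\eta/4)$-strongly convex. Also $\frac\eta4I\preceq M_+\preceq G\preceq4I$.

The formula $\psi(y)=\max_v\{h(y+v)-\frac12\|v\|_G^2\}$ gives the strong convexity of $\psi$. The formula $\psi(y)=q^*(Gy)-\frac12\|y\|_G^2$, with $q^*$ the convex conjugate, gives its smoothness. The maximizer $x$ in the definition of $\psi(y)$ is characterized by $\nabla h(x)=G(x-y)$, and this vector equals $\nabla\psi(y)$. This proves (i).

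A function that is bounded below and has curvature at most $b$ satisfies $\|\text{gradient}\|^2\le2b\,(\text{value}-\text{infimum})$. Now

$$\Psi(y)-\psi(y)=\min_{w\in\mathcal C}\Big\{\tfrac12\|w-y\|_G^2-\tfrac{\ell_+}2\|w\|^2\Big\}$$

is a quadratic form with the stated gradient, and its Hessian is bounded by $C$. Apply the preceding fact to $\Psi$, and to $f_y-f$ at $w(y)$, where $\nabla f_y(w(y))=-Gy^\perp$. This proves (ii).

In (iii), $f_y$ has Hessian $M_+$, and its gradient at $w$ is $\nabla f(w)^\perp$. Thus $w(y)=w$. Since $\min(f_y-f)=0$,

$$f_y(w)-f(w)=\max_v\Big\{f(w+v)-f(w)-\langle\nabla f(w)^\perp,v\rangle-\tfrac12\|v\|_{M_+}^2\Big\}\le\tfrac2\eta\|\nabla f(w)^\parallel\|^2.$$

The same fact, applied to $f$ on $\mathcal C$, gives $\|\nabla f(w)^\parallel\|^2\le4[f(w)-F^*]$. ∎

## Appendix II: Proof of Lemma 2

In this appendix $\ell$, $M$, $G$, $Z$ stand for $\ell_+$, $M_\lambda$, $M_\lambda+\ell_+$, $Z_\lambda$. Put $s=(z-1)/(z+1)=\mathrm it$ and $r=4t^2/(1+t^2)$. By symmetry and continuity we may take $0<t<\infty$, so that $0<r<4$. Then

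$$\operatorname{Re}Z=\frac{3\lambda-r}2,\qquad\operatorname{Im}Z=\frac{r-\lambda}{2t},\qquad\frac1{4t^2}=\frac1r-\frac14.$$

*Step 1: weights with a prescribed phase.* Let $J=A-Bt^2/(1+8t^2)$, where

$$\tfrac\nu6\le A\le\tfrac\nu2,\quad\text{and either }\ B=0,\ A<\tfrac12\ \text{ or }\ B>0,\ A+\tfrac B8<\tfrac14.\tag{11}$$

We construct weights for which $\Pi$ is a positive multiple of $t+\mathrm iJ$. With $a=2s_1/(1+s_1)$ and $\beta=(1-s_3)/(1+s_3)$, summing the geometric series gives

$$\Pi=\theta(1+s_1)\frac s{s+s_1}+(1-\theta)(1+s_3)\frac s{s-s_3}.$$

If $B=0$, take $s_1=A$, $\theta=1$, and $\beta=2/5$.

If $B>0$, consider the cubic $N(s)=(A-s)(1-8s^2)+Bs^2$. It is positive at $A$ and at $\pm8^{-1/2}$, and negative at $1/4$ and $-1/2$. Hence $N(s)=8(s-s_1)(s-s_2)(s+s_3)$ with

$$A<s_1<\tfrac14<s_2<8^{-1/2}<s_3<\tfrac12.$$

From $A=8s_1s_2s_3$ we get $s_1\le2A$. Choose $\theta$ so that $\Pi$ is a positive multiple of

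$$\frac{s(s_2-s)}{(s+s_1)(s_3-s)}=\frac{s_2+s_1}{s_3+s_1}\cdot\frac s{s+s_1}+\frac{s_3-s_2}{s_3+s_1}\cdot\frac s{s-s_3}.$$

Then $1\ge\theta\ge s_2/s_3>1/2$. At $s=\mathrm it$, this function is a positive multiple of $\mathrm iN(\mathrm it)=(1+8t^2)(t+\mathrm iJ)$.

In both cases $a$ and $\beta$ lie in the stated ranges and $\tau\le1/a$. Also $\tau=\Pi'(1)>0$, because the derivative with respect to $s$ at $0$ is positive.

*Step 2: reduction.* With $Q=2GJ$, inequality (9) becomes

$$\Phi:=\Big(\frac{3\lambda-r}2-\ell\Big)\Big(\frac{3\lambda-r}2+M\Big)+\frac{(r-\lambda)(r-\lambda+Q)}{4t^2}\ge0.$$

When $M=2-\frac32\lambda$, expansion gives

$$\frac{4r\Phi}{4-r}=r(\lambda-2\ell+Q)+\lambda(\lambda-Q).\tag{12}$$

It remains to choose one $J$ satisfying (11) that works for all eigenvalues $\lambda$.

*Step 3: the case (C2).* Here $\ell=\nu/2<1$. Take $J=\ell/(2+\ell)$, which satisfies (11). The quantity

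$$\Phi/G=|Z-\ell|^2/G+\operatorname{Re}Z-\ell+J\operatorname{Im}Z/t$$

is nonincreasing in $M$, so it suffices to treat $M=2-\frac32\lambda$. Then $Q=2\ell-3\lambda\ell/(2+\ell)\le\nu$. Both terms in (12) are nonnegative for $\lambda=0$ and for $\lambda\ge\nu$.

*Step 4: the case (C1) with $M\le1$.* Here $\ell=\nu$, and we use only $M+\frac32\Lambda\le2$. Set $\sigma=2G/(4-\ell)$, so that $M/2\le\sigma\le\min\{1,G\}$. Choose

$$Q=\ell\max\{\sigma,M\}-(M-\sigma)_+\frac{(4+7\ell)t^2}{1+8t^2}.$$

We have $\nu/4\le A\le\nu/2$. If $\sigma\ge M$, then $B=0$ and $A=\ell/(4-\ell)<1/2$. Otherwise, using $M/G\le1/(1+\ell)$,

$$16\Big(A+\frac B8\Big)\le\frac{4+15\ell}{1+\ell}-\frac{2(4+7\ell)}{4-\ell}<4,$$

where the last inequality is equivalent to $25\ell^2-22\ell+8>0$. So (11) holds.

Put $X=r-\lambda$, $Y=\lambda-\ell$, and

$$\varsigma=\sigma+(M-\sigma)_+\frac{4-r}{4+7r}\in(0,1].$$

Then $Q/(4t^2)=G/2-\varsigma(r-\ell)/r$, and substitution yields

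$$r\Phi=(1-\varsigma-Y)X^2+Y\big[(M-\varsigma)X+\lambda(\lambda+M)\big].\tag{13}$$

If $\lambda=0$, then $\Phi=(1-\varsigma+\ell)r-\ell(M-\varsigma)\ge0$, because $M-\varsigma\le2r(M-\sigma)_+\le r$.

Now let $\lambda\ge\ell$. If $X\le0$, then $|X|\le\lambda$ and

$$r\Phi=(1-\varsigma)X^2+Y[\lambda^2-X^2+Mr-\varsigma X]\ge0.$$

For $X>0$, let $P(r)=r\Phi/X^2$ and $X_4=4-\lambda$. At $r=4$ we have $\Phi=(2+\ell-\frac32\lambda)(2-M-\frac32\lambda)\ge0$, so $P(4)\ge0$. From (13) and $1/X\ge1/X_4$,

$$P(r)-P(4)\ge\frac{Y(4-r)}{XX_4}H-(\varsigma-\sigma)\frac{r-\ell}X,\qquad H:=M-\sigma+\frac{2\lambda(\lambda+M)}{X_4}.\tag{14}$$

Since $\sigma\le2G/X_4$, we have $X_4H\ge2M+\lambda M+2\lambda^2-2\ell$. There are four cases.

1. Suppose $\sigma\ge M$ and $\lambda+M\ge1$. Then $\varsigma=\sigma$ and $X_4H\ge2\lambda(\lambda+M)-2\ell\ge0$. So (14) gives $P(r)\ge0$.

2. Suppose $\sigma\ge M$ and $\lambda+M<1$. Then $1-\sigma-Y>G-\sigma=\sigma(2-\ell)/2\ge\sigma/2$, and $\lambda(\lambda+M)\ge Y\sigma$. So $r\Phi\ge\sigma(X^2/2-XY+Y^2)\ge0$.

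3. Suppose $\sigma<M$ and $Y\le1-\varsigma$. Since $\varsigma\le M$, every term of (13) is nonnegative.

4. Suppose $\sigma<M$ and $Y>1-\varsigma$. Then $Y\ge M-\varsigma$ and $\lambda+M>1+\ell$. The latter gives $X_4H\ge2-\lambda+\lambda^2\ge X_4^2/8$. The first term on the right of (14) is therefore at least $Y(4-r)/(8X)$. The subtracted term is at most this much, since $\varsigma-\sigma=(M-\varsigma)(4-r)/(8r)$. So $P(r)\ge0$.

*Step 5: the case (C1) with $M>1$.* Here $\ell M=\nu\le\Lambda<2/3$. Step 4, applied to the pair $(\ell,M)=(\nu,1)$, uses $Q=\nu-q_1$ with

$$q_1=\frac{(2-3\nu)(4+7\nu)}{4-\nu}\cdot\frac{t^2}{1+8t^2}\le\frac{2-3\nu}3.$$

The bound uses $(4+7\nu)/(4-\nu)\le13/5$.

Parametrize the pairs with $\ell M=\nu$ by $d=M-\ell$, which increases with $M$. The value $M=1$ corresponds to $d=1-\nu$. The value $M=2-\frac32\lambda$ corresponds to

$$d_\lambda=\frac{4-3\lambda}2-\frac{2\nu}{4-3\lambda}.$$

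Choose

$$Q=\nu-\vartheta q_1,\qquad\vartheta=\frac{d_\nu-d}{d_\nu-(1-\nu)}\in[0,1].$$

Since $1+\nu\le G\le3$, we have $\nu/6\le A\le\nu/2$, and $A,B$ are at most their values for the pair $(\nu,1)$. So (11) holds.

For fixed $\lambda$ and $r$, the quantity $\Phi$ is affine in $d$, and it is nonnegative at $d=1-\nu$ by Step 4. It suffices to check the other endpoint.

For $\lambda=0$, take $d=d_\nu$. Then $Q=\ell M$ and $\Phi=r(1-M/2)(1+\ell/2)\ge0$.

For $\nu\le\lambda\le\Lambda$, take $d=d_\lambda$. Using $\lambda\le2/3$, we find

$$d_\nu-d_\lambda\le\frac{3(\lambda-\nu)(4-\nu)}{2(4-3\nu)},\qquad d_\nu-(1-\nu)=\frac{(2-3\nu)(4-\nu)}{2(4-3\nu)}.$$

Thus $\vartheta\le3(\lambda-\nu)/(2-3\nu)$, and so $\vartheta q_1\le\lambda-\nu$. Hence $2\nu-\lambda\le Q\le\nu$. Since $\ell\le\nu$, both terms in (12) are nonnegative. ∎

## Appendix III: Proof of Lemma 3

Put $(\Pi y)_k=\sum_j\pi_j(y_k-y_{k+j})$ and $u_{\rm mid}=(u_{-\infty}+u_{+\infty})/2$. Telescoping gives

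$$\sum_kI_k=\tau\big[\psi(y_{-\infty})-\psi(y_{+\infty})+\langle u_{\rm mid},y_{+\infty}-y_{-\infty}\rangle\big]+\sum_k\langle u_k-u_{\rm mid},(\Pi y)_k\rangle.\tag{15}$$

By (3), both limits satisfy $x\in\mathcal C$ and $g\in\mathcal C^\perp$. Hence $w(y)=x$ there, and $\Psi-\psi$ has gradient $-u$ there by Lemma 1(ii). The trapezoidal rule is exact for the gradient of a quadratic. Therefore the bracket in (15) equals $\Psi(y_{-\infty})-\Psi(y_{+\infty})$.

For $z=e^{\mathrm i\omega}\ne1$, define $\hat u(z)=(z-1)^{-1}\sum_j(u_{j+1}-u_j)z^{-j}$, and define $\hat x,\hat g,\hat y$ likewise. Then $\sum_k(\Pi y)_kz^{-k}=\Pi\hat y$. We use the identities

$$u_k-u_{\rm mid}=\tfrac12\sum_j\operatorname{sgn}(k-j-\tfrac12)(u_{j+1}-u_j),\qquad\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}\frac{z^m}{z-1}\,d\omega=\tfrac12\operatorname{sgn}(m-\tfrac12).$$

The integrand in the second identity is the Dirichlet kernel $\sin((m-\frac12)\omega)/(2\sin(\omega/2))$. It is bounded by $|m-\frac12|$, so geometric convergence permits termwise integration. The last sum in (15) therefore equals

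$$\frac1{2\pi}\int_{-\pi}^\pi\operatorname{Re}\{\hat u^*\Pi\hat y\}\,d\omega,$$

where $*$ denotes conjugate transpose.

The increments of the trajectory satisfy (3). On each eigenspace of $K$ we thus have $\hat g=-Z_\lambda\hat x$, and so

$$\hat u=-(Z_\lambda-\ell_+)\hat x,\qquad\hat y=\frac{Z_\lambda+M_\lambda}{M_\lambda+\ell_+}\,\hat x.$$

By (9), the integral is nonpositive. ∎

## Appendix IV: Proof of Lemma 4

Let $\gamma=\nabla f(w)^\perp$, and let $(u_\circ,y_\circ)$ correspond to $(w,\gamma)$ under (8). By Lemma 1,

$$\nabla\Psi(y_\circ)=\nabla\psi(y_\circ)-u_\circ,\qquad\Psi(y_\circ)-F^*+\|\nabla\Psi(y_\circ)\|^2\le CE.\tag{16}$$

*Step 1: the past.* Put $b=\phi_0-Kx_0+\gamma\in\mathcal C^\perp$, so that $\|b\|_{K^\dagger}^2\le CE/\nu$. For a vector $b'$ to be chosen and for $k\le-1$, define

$$\begin{aligned}x_k&=w+(I+K)^kb+(\mathbb 1_{k=-1}-\mathbb 1_{k=-2})b',\\ \phi_k&=-\gamma+(I+K)^{k+1}b-\mathbb 1_{k=-2}Kb',\\ g_k&=x_k-x_{k+1}-Kx_k-\phi_k.\end{aligned}$$

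Then (3) holds on $\mathbb Z$, and $(x_k,g_k)\to(w,\gamma)$ geometrically as $k\to-\infty$.

We have $\sum_{k<0}(1+\nu)^{-k}\|(I+K)^kb\|^2\le\|b\|_{K^\dagger}^2$ and $\sum_{k<0}(1+\nu)^k=1/\nu$. By Cauchy–Schwarz, whenever $\|b'\|^2\le CE/\nu$,

$$\sum_{k<0}\big(\|u_k-u_\circ\|^2+\|y_k-y_\circ\|^2\big)\le\frac{CE}\nu,\qquad\sum_{k<0}\|y_k-y_\circ\|\le\frac{C\sqrt E}\nu.\tag{17}$$

Let $e_k=u_k-\nabla\psi(y_\circ)=u_k-u_\circ-\nabla\Psi(y_\circ)$. We choose $b'$ so that

$$\sum_{k<0}\beta^{-k}e_k=0.\tag{18}$$

For $b'=0$, this sum has squared norm at most $CE/\nu$, by (16) and (17). The terms involving $b'$ form a solution of (3) supported on $\{-3,-2,-1\}$. Their contribution to the sum is therefore

$$\beta(1-\beta)\Big[(\ell_++1-\beta)I-\frac{1-2\beta}{1-\beta}K\Big]b'.$$

For $\beta\in(1/3,1/2)$, the matrix in brackets is at least $(1-\beta)(I-\frac34K)\succeq\frac\eta4I$. So (18) has a solution with $\|b'\|^2\le CE/\nu$.

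*Step 2: the future.* Fix $N\ge0$. For $k>N$, temporarily run (3) with $g_k=M_+x_k-G\bar y_{N+1}$ in place of $\nabla f(x_k)$. This trajectory converges geometrically, by (7), the test following (5), and $0\prec M_+\prec2I$ on $\mathcal C$. It also satisfies $y_k=\bar y_k=\bar y_{N+1}$ for $k>N$. We bound $I_k$ from below on three ranges of $k$.

For $k>N$, we have $\sum_j\pi_jy_{k+j}=y_k$. Jensen's inequality gives $I_k\ge0$.

For $0\le k\le N$, we have $u_k=\nabla\psi(y_k)$. Hence

$$I_k\ge\theta S_k,\qquad S_k:=\sum_{j\ge1}a(1-a)^{j-1}\mathcal B(y_{k-j},y_k).$$

For $k<0$, put $y'_k=y_k-y_\circ$. Convexity and smoothness of $\psi$ at $y_\circ$ give

$$I_k\ge-C\|y'_k\|^2+\langle e_k,y'_k\rangle-\sum_j\pi_{j-k}\langle e_k,y'_j\rangle.$$

When $j\ge0>k$, we have $\pi_{j-k}=(1-\theta)(1-\beta)\beta^{j-1}\beta^{-k}$. These terms cancel on summing over $k<0$, by (18). The remaining terms involve only negative times. By Young's convolution inequality, (16) and (17),

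$$-\sum_{k<0}I_k\le C\sum_{k<0}\big(\|y'_k\|^2+\|u_k-u_\circ\|^2\big)+2\|\nabla\Psi(y_\circ)\|\sum_{k<0}\|y'_k\|\le\frac{CE}\nu.$$

Now apply Lemma 3, with $\Psi(y_{+\infty})\ge F^*$ and $0<\tau\le5/\nu$. It gives $\sum_{k=0}^NS_k\le CE/\nu$. The terms $S_k$ with $k\le N$ do not involve the artificial future. We discard that future and let $N\to\infty$, obtaining

$$\sum_{k\ge0}S_k\le CE/\nu.\tag{19}$$

*Step 3: the remaining terms of $R_k$.* For $k\ge0$, Jensen's inequality and Lemma 1(i) give

$$S_k\ge\mathcal B(\bar y_k,y_k)\ge\tfrac{\eta\nu}8\|\check y_k\|^2,\qquad\big\|\nabla\psi(y_k)-\overline{\nabla\psi(y)}_k\big\|^2\le CS_k.$$

The sequence $e'_k=u_k-\nabla\psi(y_k)$ vanishes for $k\ge0$. Hence $\bar e'_k=(1-a)^k\bar e'_0$ for $k\ge0$, and $\|\bar e'_0\|^2\le CE$ by (16) and (17).

Combining these facts with (19), and using (17) for negative times, we get

$$\nu\|\check y\|^2+\|\check u\|^2\le CE/\nu,$$

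where norms without a time index are taken in $\ell_2(\mathbb Z)$. By (8), the same bound holds for $\nu\|\check x\|^2+\|\check g\|^2$.

The triple $(\check x,\check\phi,\check g)$ satisfies (3), so $\check\phi$ is square summable. Pair the first relation of (3) with $K^\dagger\check\phi_k$, sum by parts, and use the second relation. This gives

$$\|\check\phi\|_{K^\dagger}^2=\|\check x^\perp\|^2-\sum_k\langle K^\dagger\check\phi_k,\check g_k+K\check x_k\rangle\le\|\check x\|^2+\|\check\phi\|_{K^\dagger}\big(\nu^{-1/2}\|\check g\|+2\|\check x\|\big).$$

Thus $\nu\|\check\phi\|_{K^\dagger}^2\le CE/\nu$, which completes the proof. ∎

## Appendix V: Proofs of Theorems 1 and 2

Fix $w\in\mathcal C$ and use the extension from Lemma 4. Put $w_k=w(\bar y_k)$, $\Psi_k=\Psi(\bar y_k)$, and $\xi_k=x_k^\parallel$. Then $\xi_{k+1}=\xi_k-g_k^\parallel$.

*Step 1: bounding the energy.* Averaging (3) gives

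$$a\check x_k=-(\bar g_k+K\bar x_k+\bar\phi_k),\qquad K\bar x_k=a\check\phi_{k-1}.$$

Consequently $\bar g_k^\parallel=-a\check x_k^\parallel$, and $\|\bar x_k^\perp\|^2\le(a^2/\nu)\|\check\phi_{k-1}\|_{K^\dagger}^2\le4R_k$. Moreover,

$$w_k=\bar x_k^\parallel-M_+^{-1}\bar g_k^\parallel,\qquad\phi_k-G\bar y_k^\perp=\check\phi_k-a\check x_k^\perp-(K+M_+)\bar x_k^\perp.$$

Using $\nu\|v\|_{K^\dagger}^2\le\|v\|^2$, we obtain for $k\ge0$

$$\|\bar g_k^\parallel\|^2+\|g_k^\parallel\|^2+\|w_k-\bar x_k\|^2+\nu\|x_k-w_k\|^2+\nu\|\phi_k-G\bar y_k^\perp\|_{K^\dagger}^2\le CR_k.\tag{20}$$

Taking the point $w_k$ in (6) and applying Lemma 1(ii) yields

$$V_k\le C(\Psi_k-F^*+R_k).\tag{21}$$

*Step 2: a lower model for $f$ on $\mathcal C$.* Let $u'_k=G(w_k-\bar y_k)$. By Lemma 1(i) and expansion of the squares,

$$h(x_k)+\langle u_k,w_k-x_k\rangle=\Psi_k+\tfrac{\ell_+}2\|w_k\|^2-\mathcal B(\bar y_k,y_k)-\tfrac12\|u'_k-u_k\|_{G^{-1}}^2.$$

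Since $u'_k-u_k=G(w_k-\bar x_k)-\check u_k$, the two subtracted terms are at most $CR_k$. Convexity of $h$ now gives, for all $v\in\mathcal C$,

$$f(v)\ge\Psi_k-CR_k+\langle g_k^\parallel,v-w_k\rangle+\tfrac{\ell_+}2\big(\|w_k-\xi_k\|^2-\|v-\xi_k\|^2\big).$$

Substitute $\xi_k-w_k=\check x_k^\parallel+M_+^{-1}\bar g_k^\parallel$, and use (20) and $\ell_+\le\nu$. We get

$$f(v)\ge\Psi_k-CR_k+\langle g_k^\parallel,v-\xi_k\rangle+\langle g_k^\parallel,\check x_k^\parallel\rangle-\tfrac\nu2\|v-\xi_k\|^2.\tag{22}$$

The second inner product is controlled by telescoping. From $\check x_{k+1}^\parallel=(1-a)\check x_k^\parallel-g_k^\parallel$,

$$-2(1-a)\langle g_k^\parallel,\check x_k^\parallel\rangle\le\|\check x_{k+1}^\parallel\|^2-\|\check x_k^\parallel\|^2+2a\|\check x_k^\parallel\|^2.\tag{23}$$

*Step 3: the Moreau envelope.* Let $v_k$ minimize the strongly convex function $f(v)+\nu\|v-\xi_k\|^2$ over $\mathcal C$. Denote the minimum value by $F^*+\Xi_k$. Then

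$$\nabla f(v_k)^\parallel=2\nu(\xi_k-v_k),\qquad\Xi_k\ge0,\qquad\Xi_0\le E.$$

Comparison with $v=w_k$ and (20) show that $T_k:=\Psi_k-F^*+C'R_k-\Xi_k$ is nonnegative for a suitable $C'$ depending only on $\eta$.

Using $v_k$ as a trial point at time $k+1$ gives

$$\Xi_{k+1}\le\Xi_k+2\nu\langle g_k^\parallel,v_k-\xi_k\rangle+\nu\|g_k^\parallel\|^2.$$

Insert (22) with $v=v_k$, together with $f(v_k)-F^*=\Xi_k-\nu\|v_k-\xi_k\|^2$. The result is

$$T_k+\tfrac\nu2\|v_k-\xi_k\|^2\le\frac{\Xi_k-\Xi_{k+1}}{2\nu}+CR_k-\langle g_k^\parallel,\check x_k^\parallel\rangle.$$

Sum over $k$, using (23), $a<2/3$, $\check x_k\to0$, and Lemma 4. This gives

$$\sum_{k\ge0}\big(T_k+\nu\|v_k-\xi_k\|^2\big)\le CE/\nu.\tag{24}$$

By (20), we also have $\nu\|x_k^\perp\|^2\le CR_k$. Hence the sum in Theorem 1 is at most $CE$. The points $v_k$ do not depend on $w$, so taking the infimum over $w$ proves the bound in Theorem 1. Its last assertion follows from Lipschitz continuity of the gradients.

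*Step 4: the linear rate.* Under Assumption 2,

$$\Xi_k\le(2\nu^2/\mu+\nu)\|v_k-\xi_k\|^2.$$

Also $\Psi_k-F^*\le T_k+\Xi_k$. Combining these with (21), (24) and Lemma 4, and minimizing over $w$, yields

$$\sum_{k\ge0}V_k\le C\Big(\frac1\mu+\frac1\nu\Big)V_0\le\frac{V_0}\delta$$

for a suitable $C_\eta$ in (10).

Every iterate is an admissible initial point. Therefore $U_k=\sum_{j\ge k}V_j$ satisfies $\delta U_k\le V_k$ for all $k$, and $U_{k+1}=U_k-V_k\le(1-\delta)U_k$. Since $V_k\le U_k$, this proves (10).

Finally, for any $w\in\mathcal C$,

$$x_k-x_{k+1}=[\nabla f(x_k)-\nabla f(w)]+K(x_k-w)+[\phi_k+\nabla f(w)^\perp]+\nabla f(w)^\parallel.$$

Hence $\|x_{k+1}-x_k\|^2\le CV_k/\nu$. Summing the increments proves that $x_k$ converges to a limit $x^*$, with the stated bound. Since $V_k\to0$, we have $x^*\in\mathcal C$ and $f(x^*)=F^*$. ∎

## Appendix VI: Proof of Theorem 3

We specify all costs in the scaled variables.

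*(a)* Take $p=2$, and give every agent the cost $(t,\zeta)\mapsto\mu t^2/2$. A consensual initial error in the first coordinate is multiplied by $1-\mu$ at each step. In the second coordinate, the eigenvalue $\nu$ gives the polynomial (5) with $b=0$. The product of its roots is $1-\nu$, so one root has modulus at least $|1-\nu|^{1/2}\ge1-\nu$. Starting in the slower of these modes proves (a).

*(b)* Let $p_0\ge2$ be the multiplicity of $\gamma_o$. Form the $n\times p_0$ matrix of an orthonormal eigenbasis. The diagonal of the eigenprojector is invariant under graph automorphisms, so the rows of this matrix have equal norms. Normalizing them gives unit vectors $e_i\in\mathbb R^{p_0}$ such that

$$\sum_ie_i=0,\qquad\sum_ie_ie_i^T=\frac n{p_0}I,$$

and $[e_1;\dots;e_n]$ is an eigenvector of $K$ with eigenvalue $\nu$. Condition (4) can fail in three ways.

1. Suppose $M+\frac32\Lambda\ge2$. Give every agent the cost $\frac M2\|\cdot\|^2$. Then (5), with $\lambda=\Lambda$ and $b=M$, has a root outside the open unit disk.

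2. Suppose $\nu\le\ell$. Give agent $i$ the homogeneous quadratic cost with Hessian $M(I-e_ie_i^T)-\nu e_ie_i^T$. The average Hessian is $[M-(M+\nu)/p_0]I\succeq\frac{M-\nu}2I\succeq0$. States whose primal and dual parts are multiples of $[e_1;\dots;e_n]$ form an invariant subspace. On it, (5) holds with $\lambda=\nu$ and $b=-\nu$, so the product of the roots is $1$.

3. Suppose $\nu\le\ell M$. Give agent $i$ the cost

$$(t,\zeta)\mapsto\sqrt\nu\,t\langle e_i,\zeta\rangle+\tfrac{M-\ell}2\|\zeta\|^2,\qquad(t,\zeta)\in\mathbb R\times\mathbb R^{p_0}.$$

The eigenvalues of its Hessian are $M-\ell$ and the roots of $s^2-(M-\ell)s-\nu$. All lie in $[-\ell,M]$. The sum of the costs is $\frac{n(M-\ell)}2\|\zeta\|^2$. Substitution shows that (3) has a solution in which, at time $k$, agent $i$ holds the primal and dual variables

$$\big(k,\ -e_i/\sqrt\nu\big)\qquad\text{and}\qquad\Big(0,\ \big[(M-\ell)/\sqrt\nu-(k-1)\sqrt\nu\big]e_i\Big).$$

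In each case some run has a disagreement that does not tend to zero. In each case the total cost is a nonnegative homogeneous quadratic, so it satisfies Assumption 2 for some $\mu_f>0$.

*(c)* On a regular graph, $\mu/M=\mu_f/M_f\le1/4$. If $M+\frac32\Lambda\ge2$, the first example in (b) belongs to the class and has convergence factor $1$. If $\nu\le\ell/2$, the same is true of the second example, whose average Hessian is then at least $\frac M4I\succeq\mu I$.

Otherwise $M<2$, $\Lambda<4/3$, and $\ell<2\nu$. Since $\nu=\Lambda/\chi$, these give

$$\frac{M_f}{\mu_f}<\frac2\mu,\qquad\chi<\frac4{3\nu},\qquad\chi\frac{\ell_f}{\mu_f}=\frac{\chi\ell}\mu<\frac8{3\mu}.$$

Adding them yields $\min\{\mu,\nu\}\le6/\mathcal K$. The example in (a) belongs to the class, and it proves the claim. ∎
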